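# The minimax rate for meta-learning a shared subspace from convex tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ smooth and strongly convex tasks in $\mathbb R^d$, with $m$ samples each, whose minimizers lie in a common subspace of dimension $r$. Existing guarantees reach the subspace through the minimizers, and so contain a term $r/m$ that does not decrease with $n$. We ask how much of this term can be removed by adding tasks. For Lipschitz Hessians, and under a mild condition on $d$, we show that the minimax squared error is, up to constants,
$$\min\Big\{1,\ \frac{rd}{nm}+\frac{r^4}{m^2\min(m,\ r+\ln n)^2}\Big\}.$$
The second term stays at $(r/m)^2$ until the number of tasks is exponential in $r$. It then decreases slowly to $(r/m)^4$, and never goes lower. We also determine its dependence on the Lipschitz constant of the Hessians. Finally, clustered minimizers behave differently: $r$ centres can be learnt consistently if and only if $m\ge 2r-1$.

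## 1 Introduction

In collaborative learning, it is often easy to enrol more users and hard to obtain more data from each of them. The accuracy of each personal model is then limited by the size of the local dataset. The structure that the models share could escape this limit, since every user carries information about it. This structure is also what is passed on to future users.

We work in the framework of Even and Massoulié (2025). Task $i\in[n]$ has a known convex loss $F_i$, an unknown distribution $\mathcal D_i$, and samples $\xi_{i1},\dots,\xi_{im}\sim\mathcal D_i$. All samples are independent. The objective of the task is
$$f_i(w)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(w,\xi)],\qquad w\in\mathbb R^d,$$
with minimizer $w_i^\star$. Tasks are related only through their minimizers, in one of two ways. We write $P_U$ for the orthogonal projector on $U$.

**Assumption 1 (Well-conditioned low-rank representation).** For some subspace $U^\star$ of dimension $r$,
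$$\frac\lambda rP_{U^\star}\preceq\frac1n\sum_{i=1}^n w_i^\star w_i^{\star\top}\preceq\frac1{\lambda r}P_{U^\star}.$$

**Assumption 2 (Clustered minimizers).** The $w_i^\star$ take at most $r$ distinct values, called centres.

Even and Massoulié show that rank-constrained empirical risk minimization estimates the $w_i^\star$, and hence $U^\star$, with squared error $\tilde{\mathcal O}(\frac{rd}{nm}+\frac rm)$. The term $r/m$ is the unavoidable cost of fitting $r$ coordinates per task. For the subspace alone, it can be removed entirely in Gaussian linear regression. This leads to our question: *for general convex tasks, how much more accurately than the minimizers can the shared structure be learnt, and what does each additional task bring?*

### 1.1 Related works

**Meta-learning of linear representations.** For linear regression, subspace estimators that are consistent at fixed $m$ were given by Tripuraneni et al. (2021) and Duchi et al. (2022). Niu et al. (2024) identified the squared rate $\frac{rd}{nm}+\frac{r^2d}{nm^2}$ in the well-conditioned case. Cai et al. (2026) obtained the sharp dependence on the spectrum of the tasks, for linear regression and for single-index models with Gaussian design. These works use model-specific statistics whose means span the target subspace or a known transform of it. Our lower bound shows that this approach cannot extend to all convex losses. Duan and Wang (2023) allow general losses but need $m\gtrsim d$. To our knowledge, the bound of Even and Massoulié is the best available in their framework.

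**Incidental parameters and populations of parameters.** The coordinates of the $w_i^\star$ in $U^\star$ are incidental parameters in the sense of Neyman and Scott (1948). Fernández-Val and Weidner (2018) survey the bias they cause when their dimension is fixed. For $n$ coins tossed $m$ times each, Tian et al. (2017) and Vinayak et al. (2019) found the Wasserstein rates $1/m$ and $1/\sqrt{m\ln n}$ for the distribution of the biases. The length $r/\sqrt{m\min(m,r+\ln n)}$ that governs our problem is an $r$-dimensional counterpart of these rates.

**Estimation of functionals.** Pairing unbiased estimates of polynomials with moment-matching priors goes back to Lepski et al. (1999) and Cai and Low (2011). Unbiased estimates of high-order Taylor expansions are used by Zhou et al. (2021) and Koltchinskii and Li (2023). In those works the function to expand is known. Here it is the inverse of an unknown gradient map, and we need a bias far below the estimation error. We also borrow the smoothing kernel of Diakonikolas et al. (2010), the anchored gradient iteration of Johnson and Zhang (2013), and the construction of estimators from tests due to Le Cam and Birgé (Birgé, 2006).

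**Learning clusters.** When all tasks of a cluster have the same distribution, the data form a finite mixture. The threshold $2r-1$ is then known (Teicher, 1963; Vandermeulen and Scott, 2019). The exponent in our Theorem 2 is the usual one for finite mixtures (Heinrich and Kahn, 2018), and our proof adapts the polynomial arguments of that literature (Wu and Yang, 2020).

### 1.2 Our contributions and outline of the paper

Section 2 gives the assumptions. Section 3 determines the minimax rate for $U^\star$ in terms of $n,m,d,r$ and the Lipschitz constant $H$ of the Hessians, and applies it to few-shot learning. Section 4 treats clusters. Complete proofs are in the appendices.

## 2 Setting, assumptions and notations

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. For a random vector or matrix, $|Z|_q=(\mathbb E\|Z\|^q)^{1/q}$. The subexponential and subgaussian norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$; for a vector we take the supremum over unit directions. For subspaces of dimension $r$,
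$$\rho^2(U,U')=\frac{\|P_U-P_{U'}\|_F^2}{2r}\in[0,1]$$
is the average squared sine of the principal angles.

### 2.1 Main assumptions

Each $F_i(\cdot,\xi)$ is convex and $C^2$, and its first two derivatives commute with the expectation. The next two assumptions hold throughout.

**Assumption 3 (Regularity).** $\|w_i^\star\|\le1$, $\mu I\preceq\nabla^2f_i\preceq LI$, and $\nabla^2f_i$ is $H$-Lipschitz in operator norm, with $H\in[1,\infty]$.

**Assumption 4 (Noise at the optimum and Hessian concentration).** For all $w\in\mathbb R^d$ and unit vectors $u,u'$, with $\xi\sim\mathcal D_i$,
$$\|\langle u,\nabla F_i(w_i^\star,\xi)\rangle\|_{\psi_1}\le\sigma,\qquad\|\langle u,\nabla^2F_i(w,\xi)u'\rangle\|_{\psi_1}\le\sigma.$$

Even and Massoulié also ask that each $\nabla F_i(\cdot,\xi)$ and $\nabla^2F_i(\cdot,\xi)$ be Lipschitz. Our upper bounds do not need this, and the instances in our lower bounds satisfy it.

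We fix positive constants $\mu\le1/2$, $L\ge2$, $\lambda\le1/32$, and $\sigma$ larger than a numerical constant. The constants $c,C$ and those hidden in $\lesssim,\asymp$ depend only on these four numbers, unless stated otherwise. In particular, they do not depend on $H$.

### 2.2 Minimax risks

An estimator may use the samples, the losses and all the constants above. We define
$$\mathcal R_{\rm low\,rank}=\inf_{\hat U}\sup\mathbb E\,\rho^2(\hat U,U^\star),\qquad \mathcal R_{\rm clustered}=\inf_{|\hat C|\le r}\sup\mathbb E\,\frac1n\sum_{i=1}^n{\rm dist}^2(w_i^\star,\hat C).$$
The suprema are over all $(F_i,\mathcal D_i)_{i\le n}$ satisfying Assumption 1 and Assumption 2 respectively. Neither criterion asks for an estimate of any given $w_i^\star$.

## 3 Statistical bounds for the shared subspace

### 3.1 The minimax rate

For $t\ge0$ and $x\ge1$, let
$$\omega(t)=\min(t,Ht^2),\qquad\Phi(x)=\omega\Big(\frac r{\sqrt{m\,\min(m,\ r+\ln x)}}\Big)^2.$$

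**Theorem 1.** *For all $n\ge r\ge1$, $d\ge2r$, $m\ge1$ and $H\in[1,\infty]$,*
$$\min\Big\{1,\frac{rd}{nm}+\Phi(n)\Big\}\lesssim\mathcal R_{\rm low\,rank}\lesssim\min\Big\{1,\frac{rd}{nm}+\Phi\big(\max(1,n/d)\big)\Big\}.$$
*The two sides have the same order if $n\ge d^2$, if $n\le d$, or if $d\le e^r$. The lower bound holds even when all tasks use the same loss.*

For $m\ge r$, the order of $\Phi(n)$ is as follows.

| | $\ln n\le r$ | $r\le\ln n\le m$ | $\ln n\ge m$ |
|---|---|---|---|
| $H\asymp1$ | $(r/m)^2$ | $r^4/(m\ln n)^2$ | $(r/m)^4$ |
| $H=\infty$ | $r/m$ | $r^2/(m\ln n)$ | $(r/m)^2$ |

For $H\asymp1$, the subspace is much easier to learn than the minimizers. Squared error $\varepsilon$ on the minimizers requires $m\gtrsim r/\varepsilon$. On the subspace, with unlimited tasks, $m\asymp r/\varepsilon^{1/4}$ is necessary and sufficient.

No finite $m$ makes the error vanish, even for $r=1$ and $d=2$. For every $m$, the proof builds two populations of tasks with different subspaces and exactly the same data distribution.

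The constant $H$ enters the analysis of Even and Massoulié only through logarithms, but it governs the minimax rate. When $H\ge\sqrt{m/r}$ and $\ln n\le r$, our lower bound matches their upper bound up to its logarithmic factors. When $H\asymp1$, their term $r/m$ can be at least squared.

The upper bound rests on a trade-off between bias and variance for a single task.

**Proposition 1.** *There is $c_0>0$ with the following property. Consider one task with objective $f$, a subspace $V$ of dimension $p\le c_0m$, and $\theta=\operatorname{argmin}_Vf$. From $m$ samples one can build an estimator of the form $\theta+R+N$, with $\mathbb EN=0$, satisfying either of the following:*

*(a) $\|R\|\lesssim\omega(\sqrt{p/m})$ almost surely, and $\|N\|_{\psi_2}^2\lesssim1/m$;*

*(b) for any chosen $k\in[p,c_0m]$, with $\beta=\omega(p/\sqrt{mk})$: $\|R\|\lesssim\beta$ almost surely, and $\|N\|_{\psi_2}^2\lesssim1/m+e^{Ck}\beta^2$.*

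*Proof sketch for Theorem 1.* Two candidate subspaces can be compared inside a space of dimension $2r$ containing both, where Proposition 1 applies. Averaging over tasks reduces $N$ but not $R$, so we can afford $k$ of order $\ln(n/d)$.

For part (b), we write $\theta$ approximately as a computable random function of the true gradient at a pilot point. We smooth this function with a kernel whose frequencies are at most $\sqrt{mk}$. The smoothed function can be estimated almost without bias, at a cost $e^{Ck}$ in variance. The kernel has width $p/\sqrt{mk}$, so smoothing changes the mean by about $\omega(p/\sqrt{mk})$.

For the lower bound, counting dimensions gives two priors on $\mathbb R^r$ that share their first $k$ moments and have supports $\delta\asymp r/\sqrt{mk}$ apart. A loss with $H$-Lipschitz Hessian can push the minimizers by $\omega(\delta)$ in opposite directions on the two supports. ∎

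### 3.2 Few-shot learning on a new task

**Proposition 2.** *Let $\hat U$ be any estimator. Draw a new task, independently of the training data, that satisfies Assumptions 3 and 4 and $\mathbb E[w^\star w^{\star\top}]\preceq P_{U^\star}/(\lambda r)$. From $\hat U$ and $m'\ge r/c_0$ samples of this task, one can compute $\hat w$ such that*
$$\mathbb E[f(\hat w)-f(w^\star)]\lesssim\frac r{m'}+\mathbb E\rho^2(\hat U,U^\star).$$

Suppose that $H\asymp1$ and that the term $\frac{rd}{nm}$ is negligible. A subspace error of $r/m$ gives the oracle rate $r/m'$ only for $m'\lesssim m$. Theorem 1 extends this range to $m'\lesssim m^2/r$, and to $m'\lesssim m^4/r^3$ with enough training tasks.

## 4 Clustered minimizers

Even and Massoulié treat the low-rank and clustered structures with the same argument. As the number of tasks grows, the two behave differently.

**Theorem 2.** *Fix $m,d,r\ge1$ and $H\in[1,\infty]$. As $n\to\infty$, with constants that may also depend on $m,d,r$,*
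$$\mathcal R_{\rm clustered}\asymp\begin{cases}1&\text{if }m\le2r-2,\\ n^{-1/(2r-1)}&\text{if }m\ge2r-1.\end{cases}$$

The threshold and the exponent of finite mixtures thus survive when the tasks of a cluster share only their minimizer. The reason is that $\prod_l\langle\nabla f_i(c_l),u_l\rangle$ vanishes for every task as soon as the $c_l$ include all the centres. This product has an unbiased estimate that uses one sample per factor.

## Conclusion and extensions

For general convex tasks, a shared subspace can be learnt more accurately than the minimizers, by an amount set by the smoothness of the Hessians and the logarithm of the number of tasks. Unlike a finite set of centres, it cannot in general be identified from datasets of bounded size.

Several questions remain. Our estimators use exhaustive search, and we do not claim polynomial running time. When $e^r<d<n<d^2$, the two bounds of Theorem 1 may differ by a factor $\mathcal O(\ln^2d)$. The lower bound is a worst case over losses, and particular losses may allow faster rates.

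## A Proofs of the upper bounds of Section 3

### A.1 A general aggregation lemma

Let $\theta=\operatorname{argmin}_Vf$. Strong convexity, smoothness and $f(\theta)\le f(P_Vw^\star)$ give
$$\|\theta-w^\star\|\le\sqrt{L/\mu}\ {\rm dist}(w^\star,V).\tag{1}$$

**Lemma 1.** *Let Assumption 1 hold. Suppose that for each task $i$ and each subspace $V$ of dimension $2r$, one can compute from $\lfloor m/2\rfloor$ samples an estimator $\theta_i+R_i+N_i$, where $\theta_i=\operatorname{argmin}_Vf_i$, $\|R_i\|\le b$ almost surely, and $\mathbb Ee^{\langle u,N_i\rangle}\le e^{v\|u\|^2/2}$ for all $u$. Put $\bar v=v+rv^2$. Then some estimator satisfies*
$$\mathbb E\rho^2(\hat U,U^\star)\lesssim\eta^2:=b^2+\frac{rd\,\bar v}n.$$

*Proof.* Let $\mathcal N$ be a maximal $\eta$-separated set of $r$-dimensional subspaces for $\rho$. For each pair $\{U,U'\}\subset\mathcal N$, fix $V\supset U+U'$ of dimension $2r$. Compute independent estimators $\hat\theta_i,\hat\theta_i'$ from the two halves of each dataset. Say that $U$ *beats* $U'$ if
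$$\frac1n\sum_i\langle\hat\theta_i,(P_U-P_{U'})\hat\theta_i'\rangle\ge0.$$
Let $\hat U$ minimize $\Delta(U)=\max\{\rho(U,U'):U'\text{ beats }U\}$ over $\mathcal N$, with $\max\emptyset=0$. Fix $U_0\in\mathcal N$ with $\rho(U_0,U^\star)\le\eta$. In every pair one element beats the other, so $\rho(\hat U,U_0)\le\Delta(U_0)$.

*One test.* Let $U'\in\mathcal N$ satisfy $D:=\rho(U_0,U')\ge C\eta$, with $C$ large. Put $M=P_{U_0}-P_{U'}$, so that $\|M\|\le1$ and $\|M\|_F^2=2rD^2$.

Since ${\rm Tr}((I-P_U)P_{U^\star})=r\rho^2(U,U^\star)$, Assumption 1 gives $\frac1n\sum_i{\rm dist}^2(w_i^\star,U)\asymp\rho^2(U,U^\star)$ for every $U$. By (1) and $V\supset U_0$, we have $\frac1n\sum_i\|\theta_i-w_i^\star\|^2\lesssim\eta^2$. Hence
$$\frac1n\sum_i{\rm dist}^2(\theta_i,U_0)\lesssim\eta^2,\qquad\frac1n\sum_i{\rm dist}^2(\theta_i,U')\asymp D^2.$$
Set $x_i=\theta_i+R_i$ and $x_i'=\theta_i+R_i'$. Writing $M=(I-P_{U'})-(I-P_{U_0})$ and using $b\le\eta$, we get almost surely
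$$\frac1n\sum_i\langle x_i,Mx_i'\rangle\ge3c_1D^2,\qquad\frac1n\sum_i\big(\|Mx_i\|^2+\|Mx_i'\|^2\big)\lesssim D^2,$$
for a constant $c_1>0$. If $U'$ beats $U_0$, then the average of $\langle N_i,Mx_i'\rangle$, of $\langle Mx_i,N_i'\rangle$, or of $\langle N_i,MN_i'\rangle$ is at most $-c_1D^2$.

Conditionally on one half of the data, each of the first two averages is subgaussian with variance proxy $CvD^2/n$. Each of these two events thus has probability at most $e^{-cnD^2/v}$.

For the third, let $G$ be a standard Gaussian vector and $|t|v\le1/2$. Then
$$\mathbb Ee^{t\langle N_i,MN_i'\rangle}\le\mathbb Ee^{t^2v\|MN_i'\|^2/2}=\mathbb Ee^{t\sqrt v\langle MG,N_i'\rangle}\le\mathbb Ee^{t^2v^2\|MG\|^2/2}\le e^{2t^2v^2rD^2}.$$
Chernoff's bound with $t=-c/\bar v$ controls the third event. Altogether,
$$\mathbb P(U'\text{ beats }U_0)\le3e^{-cnD^2/\bar v}.$$

*Union bound.* For $t<1$, the $d\times d$ matrices of rank at most $2r$ and unit Frobenius norm have a $t$-net of size $(9/t)^{2r(2d+1)}$ (Candès and Plan, 2011, Lemma 3.1). Apply this to the matrices $P_{U'}-P_{U_0}$, discretizing their norm as well. At most $(Cl)^{Crd}$ elements of $\mathcal N$ lie within distance $(l+1)\eta$ of $U_0$. Since $n\eta^2/\bar v\ge rd$, every integer $j$ larger than a constant satisfies
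$$\mathbb P(\Delta(U_0)\ge j\eta)\le\sum_{l\ge j}3(Cl)^{Crd}e^{-cl^2rd}\le e^{-j}.$$
Thus $\mathbb E\Delta(U_0)^2\lesssim\eta^2$. ∎

### A.2 Concentration bounds and the pilot

Sections A.2 to A.5 prove Proposition 1. The constant $c_0$ is chosen last.

Identify $V$ with $\mathbb R^p$. Let $g$ be the gradient of $f|_V$, and put $A=\nabla g(\theta)$ and $\varepsilon=\sqrt{p/m}$. By (1), $\|\theta\|\le B_0:=1+\sqrt{L/\mu}$. The map $w\mapsto w-g(w)/L$ is $(1-\mu/L)$-Lipschitz. The function $\omega$ is increasing and 2-Lipschitz, and
$$\|g(w)-A(w-\theta)\|\lesssim\omega(\|w-\theta\|),\qquad\omega(t)\le\omega(t')\big(1+t^2/t'^2\big).\tag{2}$$

Let $\hat g$ be the empirical version of $g$ on a batch of $b$ samples, and set $\Lambda_{b,q}=\sqrt{(p+q)/b}+(p+q)/b$. For fixed $w,w'$ and $q\ge1$,
$$\begin{aligned}|(\hat g-g)(w)|_q&\lesssim(1+\|w\|)\Lambda_{b,q},\qquad|\nabla(\hat g-g)(w)|_q\lesssim\Lambda_{b,q},\\ |(\hat g-g)(w)-(\hat g-g)(w')|_q&\lesssim\|w-w'\|\Lambda_{b,q}.\end{aligned}\tag{3}$$
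Indeed, integrating the Hessian along segments, Assumption 4 bounds the $\psi_1$ norm of each summand in each direction by $C(1+\|w\|)$, $C$ and $C\|w-w'\|$ respectively. Bernstein's inequality and a $1/4$-net of the sphere of $\mathbb R^p$ give (3).

Split the samples into five parts of size $\lfloor m/5\rfloor$. Let
$$\gamma=1-\frac\mu{2L},\qquad b_t=\lceil C_0p\gamma^{-t/2}\rceil,\qquad\varepsilon_t=\sqrt{p/b_t},$$
where $C_0$ is fixed in Lemma 2. Let $T$ be the largest integer such that $\sum_{t<T}b_t\le\lfloor m/5\rfloor$. Then $b_T\asymp m$ and $\varepsilon_t\asymp\gamma^{t/4}$, so
$$\varepsilon_T\asymp\varepsilon,\qquad\gamma^T\asymp\varepsilon^4,\qquad\sum_{l<t}\gamma^{t-1-l}\varepsilon_l^j\lesssim\varepsilon_t^j\quad(j=0,1,2).\tag{4}$$

On the first part, run $T$ steps of gradient descent from $0$, with step $1/L$, fresh batches of sizes $b_t$, and projection on the ball of radius $B_0$. Call the output $a$. Each step multiplies the distance to $\theta$ by at most $\gamma$, and adds at most the norm of the batch error. By (3) and (4), $|a-\theta|_q\lesssim\Lambda_{m,q}$.

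On the second part, compute the empirical Hessian at $a$ and clip its eigenvalues to $[\mu,L]$. Call the result $\hat A$. It is a nearest matrix with spectrum in $[\mu,L]$ in operator norm, so clipping at most doubles the error. Put
$$s=\|a-\theta\|+\|\hat A-\nabla g(a)\|,\qquad S=1+s^2/\varepsilon^2,\qquad x^\star=g(a).$$
Then $\|x^\star\|\le Ls$. Since $s$ is bounded by a constant, we obtain for all $q\ge1$ and some constant $C_1$
$$|s|_q\lesssim\sqrt{(p+q)/m},\qquad\|(s-C_1\varepsilon)_+\|_{\psi_2}\lesssim m^{-1/2},\qquad|S|_4\lesssim1.\tag{5}$$
The last two bounds follow from the first. Let $\mathcal G$ be the $\sigma$-field generated by the first two parts.

### A.3 Proof of Proposition 1(a)

Let $X=\hat g(a)$ be computed on the third part. Define
$$X^\circ=X\,\mathbf 1\{\|X\|\le2LB_0+1\},\qquad\theta^\circ=a-\hat A^{-1}X^\circ.$$
If $X^\circ\ne X$ then $\|X-x^\star\|>1$. By (3), this has probability at most $e^{-cm}$ given $\mathcal G$. So, conditionally on $\mathcal G$,
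$$|X-X^\circ|_2\lesssim e^{-cm}\lesssim\varepsilon^2\le\omega(\varepsilon).$$
For a unit vector $u$, the variable $\langle u,X^\circ-x^\star\rangle$ is bounded by a constant and has conditional tail at most $2e^{-cm\min(t,t^2)}+e^{-cm}$. Its conditional $\psi_2$ norm is therefore $\mathcal O(m^{-1/2})$.

Write $x^\star=\bar A(a-\theta)$, where $\bar A$ is the average of $\nabla g$ on $[\theta,a]$. Both $\|\hat A-\bar A\|$ and $\|\hat A-A\|$ are $\mathcal O(\min(1,Hs))$. Hence
$$\|a-\theta-\hat A^{-1}x^\star\|\lesssim\omega(s).\tag{6}$$
Consequently $R_0=\mathbb E[\theta^\circ\mid\mathcal G]-\theta$ satisfies $\|R_0\|\lesssim\omega(s)+\omega(\varepsilon)$. By (2) and (5), $\mathbb E\|R_0\|\lesssim\omega(\varepsilon)$. Since $\omega$ is Lipschitz, we also have $\|R_0\|\le C_2\omega(\varepsilon)+C(s-C_1\varepsilon)_+$.

Let $R_1$ be the projection of $R_0$ on the ball of radius $C_2\omega(\varepsilon)$, and let $R_2=R_0-R_1$. Then $\|R_2\|_{\psi_2}\lesssim m^{-1/2}$ and $\|\mathbb ER_2\|\lesssim\omega(\varepsilon)$. Part (a) holds for $\theta^\circ$ with
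$$R=R_1+\mathbb ER_2,\qquad N=R_2-\mathbb ER_2-\hat A^{-1}\big(X^\circ-\mathbb E[X^\circ\mid\mathcal G]\big).\qquad∎$$

We will also use
$$|\theta^\circ-\theta+A^{-1}(X-x^\star)|_2\lesssim\omega(\varepsilon).\tag{7}$$
The vector in (7) equals
$$(a-\theta-\hat A^{-1}x^\star)+(A^{-1}-\hat A^{-1})(X-x^\star)+\hat A^{-1}(X-X^\circ).$$
The first and last terms were bounded above. The middle one has conditional $L^2$ norm at most $C\varepsilon\min(1,Hs)\le C\omega(\varepsilon)(1+s/\varepsilon)$, and (5) concludes.

### A.4 An approximate inverse and a kernel

Fix $k\in[p,c_0m]$, and put
$$\Omega=\sqrt{mk},\qquad\delta=p/\Omega,\qquad\beta=\omega(\delta),\qquad\chi(x)=1+\|x\|^2/\delta^2.$$
We will repeatedly use
$$\varepsilon^2\le\delta\le\varepsilon\le1,\qquad\varepsilon^4\le\delta^2\le\beta,\qquad\varepsilon^2\le k\delta^2,\qquad\omega(\varepsilon)\le k\beta,\qquad\|x^\star\|^2/\delta^2\lesssim kS.\tag{8}$$

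Let $\hat g_t$ be empirical gradients on disjoint batches of sizes $b_t$ from the fourth part. For $x\in\mathbb R^p$, define $\Psi(x)=w_T$, where
$$w_0=a,\qquad w_{t+1}=w_t-\frac1L\big(\hat g_t(w_t)-\hat g_t(a)+x\big).$$
Let $\varphi(x)=\Psi(x)-\theta+A^{-1}(x-x^\star)$.

**Lemma 2.** *Conditionally on $\mathcal G$, for every $x$,*
$$\|\mathbb E\varphi(x)\|\lesssim\beta\big(S+\|x-x^\star\|^2/\delta^2\big),\qquad|\varphi(x)|_2\lesssim k\beta S\chi(x).$$

*Proof.* All expectations are conditional on $\mathcal G$. Put $y=x-x^\star$, $e_t=w_t-\theta$ and $\zeta_t=(\hat g_t-g)(w_t)-(\hat g_t-g)(a)$. Then
$$e_{t+1}=e_t-\big(g(w_t)+y+\zeta_t\big)/L.$$
The batches are fresh, so $\mathbb E\zeta_t=0$. By (3), $|\zeta_t|_4\le C\varepsilon_t(|e_t|_4+s)$ with $C$ independent of $C_0$. Choose $C_0$ so that $C\varepsilon_t\le\mu/2$ for all $t$. Then
$$|e_{t+1}|_4\le\gamma|e_t|_4+\|y\|+C\varepsilon_ts.$$
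By (4), $|e_t|_4\lesssim\|y\|+\varepsilon_ts$, and so $|\zeta_t|_4\lesssim\varepsilon_t(\|y\|+s)$.

Let $\nu_t=g(w_t)-Ae_t$. By (2), $|\nu_t|_2\lesssim\beta(1+|e_t|_4^2/\delta^2)$. The recursion reads
$$e_{t+1}+A^{-1}y=(I-A/L)(e_t+A^{-1}y)-(\zeta_t+\nu_t)/L.$$
Therefore
$$\varphi(x)=(I-A/L)^{T}(e_0+A^{-1}y)-\frac1L\sum_{t<T}(I-A/L)^{T-1-t}(\nu_t+\zeta_t).$$
We bound the three contributions with (4) and (8).

- The initial term has norm at most $C\varepsilon^4(1+\|y\|)\lesssim\beta\chi(y)$.
- The $\nu_t$ contribute at most $C\beta\big(\chi(y)+\varepsilon^2s^2/\delta^2\big)\lesssim\beta(S+\|y\|^2/\delta^2)$ in $L^2$.
- The $\zeta_t$ have mean zero, and contribute at most $C\varepsilon(\|y\|+s)\lesssim\varepsilon^2S+\|y\|^2\le\beta(kS+\|y\|^2/\delta^2)$ in $L^2$.

This proves the first claim. The second follows from $\|y\|^2/\delta^2\lesssim\|x\|^2/\delta^2+kS$. ∎

**Lemma 3.** *There is a smooth even probability density $\kappa$ on $\mathbb R^p$ such that, for all $j\ge0$,*
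$$\int\chi(z)\|\nabla^j\kappa(z)\|_F\,dz\le5(4\Omega)^j.$$

*Proof.* As in Diakonikolas et al. (2010), take $\kappa=h^2$, where the unitary Fourier transform $\hat h(u)$ is proportional to $(1-\|u\|^2/\Omega^2)_+$ and $\int h^2=1$. Integration in polar coordinates gives
$$\int\|\nabla\hat h\|^2=\frac{p(p+4)}{2\Omega^2}\le4\delta^2.$$
By Plancherel's identity, $\int\|\nabla^jh\|_F^2\le\Omega^{2j}$ and
$$\int\|z\|^2\|\nabla^jh\|_F^2=\int\|\nabla(u^{\otimes j}\hat h)\|_F^2\le\big(j\sqrt p\,\Omega^{j-1}+2\delta\Omega^j\big)^2\le(j+2)^2\delta^2\Omega^{2j}.$$
Hence $\int\chi\|\nabla^jh\|_F^2\le5(2\Omega)^{2j}$. Leibniz's rule gives $\|\nabla^j\kappa\|_F\le\sum_l\binom jl\|\nabla^lh\|_F\|\nabla^{j-l}h\|_F$, and Cauchy–Schwarz concludes. ∎

### A.5 Proof of Proposition 1(b)

Let $J=\lceil C_3k\rceil$, with $C_3$ chosen below. Take $J$ disjoint batches of size $\asymp m/J$ from the fifth part, which is possible for $c_0$ small. Let $Y_1,\dots,Y_J$ be their empirical gradients at $a$. Define
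$$\hat\kappa(z)=\kappa(z)-\langle\nabla\kappa(z),X\rangle+\sum_{j=2}^J\frac{(-1)^j}{j!}\nabla^j\kappa(z)[Y_1,\dots,Y_j],\qquad\tilde\theta=\int\Psi(z)\hat\kappa(z)\,dz.$$
By Lemmas 2 and 3, the integrals below converge absolutely and Fubini's theorem applies. Integration by parts gives $\int\hat\kappa=1$ and $\int z\hat\kappa(z)dz=X$. Therefore
$$\tilde\theta=\theta-A^{-1}(X-x^\star)+\int\varphi\hat\kappa.\tag{9}$$
Given $\mathcal G$, the random functions $\varphi$ and $\hat\kappa$ are independent.

*Bias.* $\mathbb E[\hat\kappa(z)\mid\mathcal G]$ is the Taylor polynomial of order $J$ of $\kappa(z-x^\star)$ in $x^\star$. It differs from $\kappa(z-x^\star)$ by at most
$$\frac{\|x^\star\|^{J+1}}{J!}\int_0^1\|\nabla^{J+1}\kappa(z-tx^\star)\|_F\,dt.$$
Use the first bound of Lemma 2 against $\kappa(z-x^\star)$, and the second against this remainder. By (8), $\chi(z)\lesssim kS\chi(z-tx^\star)$. Lemma 3 then yields
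$$\|\mathbb E[\tilde\theta\mid\mathcal G]-\theta\|\lesssim\beta S+k^2\beta S^2\frac{(4L\Omega s)^{J+1}}{J!}.$$
By (5), $|s|_{2J+2}\lesssim\sqrt{J/m}$. By Cauchy–Schwarz and $J!\ge(J/e)^J$, the last term has expectation at most
$$Ck^2J\beta\big(C\sqrt{k/J}\big)^{J+1},$$
with $C$ independent of $C_3$. For $C_3$ large this is at most $CJ^32^{-J}\beta$. Hence $\|\mathbb E\tilde\theta-\theta\|\lesssim\beta$.

*Variance.* Given $\mathcal G$, the second-moment matrices of $X$ and of each $Y_l$ are at most $\vartheta^2I$, with $\vartheta=C(s+\sqrt{k/m})$. By independence, $|Q[Y_1,\dots,Y_j]|_2\le\vartheta^j\|Q\|_F$ for every fixed tensor $Q$. Minkowski's inequality and Lemmas 2 and 3 give, conditionally on $\mathcal G$,
$$\Big|\int\varphi\hat\kappa\Big|_2\le\int|\varphi(z)|_2\,|\hat\kappa(z)|_2\,dz\lesssim k\beta S\sum_{j\ge0}\frac{(4\Omega\vartheta)^j}{j!}=k\beta Se^{4\Omega\vartheta}.$$
Since $\Omega\varepsilon\le k$ and $\Omega^2/m=k$, (5) gives $\mathbb E[S^2e^{8\Omega\vartheta}]\le e^{Ck}$. The linear terms of (7) and (9) cancel, so for some constant $C_4$,
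$$|\tilde\theta-\theta^\circ|_2\le e^{C_4k}\beta.$$

*Truncation.* Let $\tau=e^{2C_4k}\beta$. Set $\hat\theta=\tilde\theta$ if $\|\tilde\theta-\theta^\circ\|\le\tau$, and $\hat\theta=\theta^\circ$ otherwise. Then
$$\mathbb E\|\hat\theta-\tilde\theta\|\le|\tilde\theta-\theta^\circ|_2^2/\tau\le\beta,$$
so $R=\mathbb E\hat\theta-\theta$ has norm $\mathcal O(\beta)$. Since $\|\hat\theta-\theta^\circ\|\le\tau$, part (a) shows that $N=\hat\theta-\mathbb E\hat\theta$ satisfies $\|N\|_{\psi_2}\lesssim m^{-1/2}+\omega(\varepsilon)+\tau$. With (8), this proves (b). ∎

### A.6 Proof of the upper bound in Theorem 1, and of Proposition 2

Let $p=2r$ and $m_0=\lfloor m/2\rfloor$. If $p>c_0m_0$, then $\Phi\gtrsim1$ and the bound is trivial. Otherwise, put
$$k=\min\{c_0m_0,\ \ln(n/d)/C_5\},$$
with $C_5$ large. Recall that a centred vector $N$ satisfies the exponential moment condition of Lemma 1 with $v=C\|N\|_{\psi_2}^2$.

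If $k<p$, then $\ln(n/d)\lesssim r$, so $\Phi(\max(1,n/d))\asymp\omega(\sqrt{r/m})^2$. Lemma 1 with Proposition 1(a) gives the result, because $\bar v\lesssim1/m$.

If $k\ge p$, then $k\asymp\min(m,r+\ln(n/d))$. Use Proposition 1(b), for which $\beta^2\asymp\Phi(n/d)$. Since $r\le k\le m$ and $\beta\le1$, we have $r\bar v\lesssim r/m+e^{Ck}\beta^2$. For $C_5\ge C$ we have $e^{Ck}\le n/d$. Lemma 1 gives the bound $C(\frac{rd}{nm}+\beta^2)$. ∎

For Proposition 2, let $\hat w$ be the pilot $a$ of Section A.2, with $V=\hat U$ and $m'$ samples. By (1) and (5),
$$\mathbb E\|\hat w-w^\star\|^2\lesssim\frac r{m'}+\mathbb E\,{\rm dist}^2(w^\star,\hat U)\le\frac r{m'}+\frac1\lambda\mathbb E\rho^2(\hat U,U^\star).$$
Smoothness of $f$ concludes. ∎

## B Proof of the lower bound in Theorem 1

### B.1 The parametric term

This step is standard. Take $F(w,\xi)=\frac12\|w-\xi\|^2$ and $\mathcal D_i=\mathcal N(w_i^\star,I_d)$.

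At least half of the sign matrices $Z\in\{\pm1\}^{(d-r)\times r}$ satisfy $\|Z\|\le C\sqrt d$ (Vershynin, 2018, Theorem 4.4.5). A greedy packing selects at least $\frac12e^{r(d-r)/8}$ of them, any two of which differ in at least a quarter of the entries.

For $t\le1/C$, put $A=tZ/\sqrt d$ and $U_Z=\{(u,Au):u\in\mathbb R^r\}$. Take $w_i^\star=\frac12(e_j,Ae_j)$, where $(e_j)$ is the canonical basis and $j\equiv i\bmod r$. All the assumptions hold, because $\|A\|\le1$ and $n\ge r$.

For two selected matrices, $\|P_{U_Z}-P_{U_{Z'}}\|_F\ge\frac12\|A-A'\|_F$, so $\rho(U_Z,U_{Z'})\gtrsim t$. The Kullback–Leibler divergence between the two data distributions is at most $nmt^2$. Choose $t^2=c\min(1,\frac{rd}{nm})$. Fano's inequality gives $\mathcal R_{\rm low\,rank}\gtrsim t^2$ when $rd$ exceeds a constant. Otherwise, Le Cam's two-point bound with $\pm Z$ gives the same conclusion.

### B.2 The term $\Phi(n)$

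We always have $\min(1,\Phi(n))\le\min(1,r/m)$. When $n\le Cr$, Section B.1 therefore suffices. We now assume $n\ge Cr$, with $C$ large.

**Two priors.** Let
$$K=\min\{2m,\ r+\lceil\ln n\rceil\},\qquad R=\sqrt{\frac K{32m}}\le\frac14,\qquad\delta=\frac{Rr}{2e(K+r)}.$$
If $m\ge r$ then $\delta\asymp r/\sqrt{mK}$, and otherwise $\delta\asymp1$. In both cases $\omega(\delta)^2\asymp\min(1,\Phi(n))$.

Let $\mathcal S$ be a maximal $\delta$-separated subset of the ball of radius $R$ in $\mathbb R^r$. Comparing volumes,
$$|\mathcal S|\ge(R/\delta)^r>\binom{K+r}r.$$
The right side is the dimension of the space of polynomials of degree at most $K$. Some nonzero signed measure on $\mathcal S$ thus annihilates all these polynomials. Normalizing its positive and negative parts gives probability measures $\pi_+,\pi_-$ with the same moments up to order $K$. Their supports $\mathcal S_+,\mathcal S_-\subset\mathcal S$ are disjoint.

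**The samples.** For $s\in\mathcal S$, let $Q_s$ have density
$$\ell_s(x)=1+\langle s,x\rangle+\frac{\langle s,x\rangle^2-\|s\|^2}2=\frac{(1+\langle s,x\rangle)^2+1-\|s\|^2}2>0$$
with respect to $\mathcal N(0,I_r)$. The mean of $Q_s$ is $s$. Under $\mathcal N(0,I_r)$,
$$\mathbb E[\ell_s\ell_{s'}]=1+\langle s,s'\rangle+\tfrac12\langle s,s'\rangle^2.$$
In particular $\mathbb E\ell_s^2\le2$. By Cauchy–Schwarz, $Q_s$ is subgaussian with a numerical constant.

Let $M_\pm=\int Q_s^{\otimes m}d\pi_\pm(s)$. The squared $L^2$ distance between their densities with respect to the Gaussian measure is
$$\iint\Big(1+\langle s,s'\rangle+\tfrac12\langle s,s'\rangle^2\Big)^m\,d(\pi_+-\pi_-)(s)\,d(\pi_+-\pi_-)(s').$$
The coefficient of $\langle s,s'\rangle^j$ lies in $[0,m^j/j!]$ and vanishes for $j>2m$. The terms with $j\le K$ integrate to zero. The squared distance is therefore at most
$$4\sum_{K<j\le2m}\frac{(K/32)^j}{j!}\le4\sum_{K<j\le2m}(e/32)^j.$$
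This is zero if $K=2m$, and at most $e^{-2K}$ otherwise. In both cases
$${\rm TV}(M_+^{\otimes n},M_-^{\otimes n})\le\frac{e^{-r}}2<\frac15.\tag{10}$$

**The loss.** Write $w=(u,v,z)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^{d-2r}$. Put $u_s=e_1/2+s$, so that $\frac14\le\|u_s\|\le\frac34$. Let $b(w)=b_0(\|w\|^2)$, for a fixed smooth $b_0$ such that $b=1$ when $\|w\|\le1/4$ and $b=0$ when $\|w\|\ge1/3$. The first three derivatives of $b$ have operator norms bounded independently of $d$. Define
$$\Gamma(w)=\Big(\sum_{s\in\mathcal S_+}-\sum_{s\in\mathcal S_-}\Big)\,b\Big(\frac{w-(u_s,0,0)}\delta\Big)\langle u_s,v\rangle.$$
The summands have disjoint supports, on which $|\langle u_s,v\rangle|\le\delta$. Hence $\|\nabla^2\Gamma\|\le C/\delta$ and $\|\nabla^3\Gamma\|\le C/\delta^2$.

Take $\alpha=c\,\omega(\delta)\le\delta/4$, with $c$ small. The Hessian of $G(w)=\frac12\|w\|^2-\alpha\Gamma(w)$ then lies between $\frac12I$ and $\frac32I$, and is $H$-Lipschitz.

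A sample is a pair $\xi=(O,x)$, where $O$ is an orthogonal $r\times r$ matrix and $x\in\mathbb R^r$. All tasks, under both hypotheses, use the loss
$$F(w,(O,x))=G(O^\top u,O^\top v,z)-\langle e_1/2+x,\ O^\top u\rangle.$$
In the task indexed by $(O,s)$, the matrix $O$ is fixed and $x\sim Q_s$.

Suppose first that $O=I$ and $s\in\mathcal S_\pm$. Within distance $\delta/4$ of $(u_s,0,0)$, the objective equals
$$\tfrac12\|w\|^2\mp\alpha\langle u_s,v\rangle-\langle u_s,u\rangle.$$
Its stationary point $(u_s,\pm\alpha u_s,0)$ lies inside that ball, and is the global minimizer by convexity. For general $O$, it follows that
$$w^\star=(Ou_s,\pm\alpha Ou_s,0)\in U_\pm:=\{(u,\pm\alpha u,0):u\in\mathbb R^r\}.$$
We have $\|w^\star\|\le1$ and $\nabla F(w^\star,\xi)=(O(s-x),0,0)$. Assumptions 3 and 4 therefore hold. Moreover,
$$\rho(U_+,U_-)=\frac{2\alpha}{1+\alpha^2}\ge\alpha.$$

**Conclusion.** Under hypothesis $\pm$, draw $s_i\sim\pi_\pm$ and Haar-distributed $O_i$, all independently. The directions of the vectors $O_iu_{s_i}$ are independent and uniform on the sphere. Since $n\ge Cr$, their empirical second-moment matrix lies between $\frac1{2r}I$ and $\frac2rI$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.6.1). On this event, Assumption 1 holds with $U^\star=U_\pm$.

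The $O_i$ are independent of the $x_{ij}$ and have the same law under both hypotheses. So (10) bounds the total variation distance between the two laws of the whole data. For any $\hat U$,
$$\mathbb P_+\big(\rho(\hat U,U_+)\ge\alpha/2\big)+\mathbb P_-\big(\rho(\hat U,U_-)\ge\alpha/2\big)\ge4/5.$$
Under one of the hypotheses, with probability at least $1/3$, the instance satisfies all the assumptions and the error is at least $\alpha/2$. Therefore
$$\mathcal R_{\rm low\,rank}\ge\alpha^2/12\gtrsim\min(1,\Phi(n)).\qquad∎$$

## C Proof of Theorem 2

In this section, constants may also depend on $m,d,r$.

### C.1 Upper bound

The risk is always at most $1$, so assume $m\ge2r-1$. For $r\le j\le2r-1$ and vectors $c_l,u_l$ in the unit ball, let
$$\hat Z_j(c,u)=\frac1n\sum_{i=1}^n\prod_{l\le j}\langle\nabla F_i(c_l,\xi_{il}),u_l\rangle,\qquad Z_j(c,u)=\frac1n\sum_{i=1}^n\prod_{l\le j}\langle\nabla f_i(c_l),u_l\rangle.$$
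Then $\mathbb E\hat Z_j=Z_j$. Put $\zeta=\sup_{j,c,u}|\hat Z_j-Z_j|$.

By Assumption 4, for every $q$, each summand of $\hat Z_j$ is a Lipschitz function of $(c,u)$ with values in $L^q$, on any bounded cube. By the Marcinkiewicz–Zygmund inequality, so is $\sqrt n(\hat Z_j-Z_j)$, uniformly in $n$. This process is continuous and vanishes at $u=0$. Kolmogorov's continuity criterion, with $q$ larger than the number of parameters, gives $\mathbb E\zeta^2\lesssim1/n$.

Let $\hat C=\{c_1,\dots,c_r\}$ minimize the supremum of $|\hat Z_j(c,u)|$ over $j$, $u$ and $c_{r+1},\dots,c_j$. If $c_1,\dots,c_r$ include all the true centres, every $Z_j$ vanishes. Hence $|Z_j(c,u)|\le2\zeta$ for all $j$, $u$ and all tuples $c$ that extend $\hat C$.

Consider a true centre $c^\star$, shared by a fraction $\pi$ of the tasks, at distance $t\in(0,2]$ from $\hat C$. Let $K=2L/\mu$. There are at most $r-1$ other centres. So among the $r$ intervals $(tK^{-l-1},tK^{-l}]$, $0\le l<r$, there is one, say $(t'/K,t']$, that contains none of their distances to $c^\star$.

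Extend $\hat C$ by the true centres at distance greater than $t'$ from $c^\star$. This gives $j\le2r-1$ points $c_l$, all at distance at least $t'$ from $c^\star$. Take $u_l=(c_l-c^\star)/\|c_l-c^\star\|$.

A task whose centre was added contributes zero to $Z_j$. Any other task has $\|w_i^\star-c^\star\|\le t'/K$, and each of its factors satisfies
$$\langle\nabla f_i(c_l),u_l\rangle\ge\mu\|c_l-c^\star\|-\|\nabla f_i(c^\star)\|\ge\mu t'-Lt'/K=\mu t'/2.$$
All contributions are thus nonnegative, and
$$2\zeta\ge\pi(\mu t'/2)^j\gtrsim\pi t^{2r-1}.$$
It follows that $\pi t^2\lesssim\zeta^{2/(2r-1)}$, using $\pi\le\pi^{2/(2r-1)}$ if $r\ge2$ and $\pi=1$ if $r=1$. Summing over the centres and applying Jensen's inequality gives $\mathcal R_{\rm clustered}\lesssim n^{-1/(2r-1)}$.

### C.2 Lower bound

We use the classical construction for binomial mixtures. Let $F(w,\xi)=\frac12\|w-\xi e_1\|^2$, with $\xi$ a Bernoulli variable. For $t\le1/(4r)$ and $0\le l\le2r-1$, give weight $4^{1-r}\binom{2r-1}l$ to the Bernoulli parameter $\frac14+lt$. The even and odd indices define two priors with $r$ atoms each. Draw the tasks independently from one of them.

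The probability of each outcome in $\{0,1\}^m$ is a polynomial of degree $m$ in the parameter, and is at least $4^{-m}$. The difference between its two prior averages is a multiple of a finite difference of order $2r-1$ and step $t$. It vanishes if $m\le2r-2$, and is $\mathcal O(t^{2r-1})$ otherwise. In the latter case, the $\chi^2$ divergence for one task is $\mathcal O(t^{4r-2})$.

Take $t=1/(4r)$ if $m\le2r-2$, and $t=cn^{-1/(4r-2)}$ otherwise. The two laws of the whole data are then within total variation distance $1/2$.

For $n$ large, with probability at least $0.99$, every atom of the chosen prior is used by a fraction at least $4^{-r}$ of the tasks. A set of $r$ points cannot be at distance less than $t/2$ from all $2r$ possible minimizers. Under one of the two priors, the error is therefore at least $4^{-r}t^2/4$ with probability at least $1/5$. Hence $\mathcal R_{\rm clustered}\gtrsim t^2$. ∎
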